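\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bfz}{\mathbf 0}
\newcommand{\bfV}{\mathbf V}
\newcommand{\Ba}{\mathsf B}
\newcommand{\Sp}{\mathsf S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\rk}{\operatorname{rk}}

\title{On recognizing the topological type of a degenerate critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
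An isolated real critical point of a polynomial is a local minimizer, a local maximizer or a saddle point, and there are algorithms that tell which. We ask whether they can be refined to tell which kind of saddle point it is. In $n\ge 7$ variables, we prove that the minimum and the maximum are the only topological types that an algorithm can recognize, even among polynomials with finitely many complex critical points. We then study the problem of deciding whether a saddle point is topologically a regular point, in terms of the corank of the Hessian. It lies in the counting hierarchy for corank at most two. It is PSPACE-complete for corank at most three or four, already for cubics. It is undecidable for corank six, already for quartics with positive semidefinite Hessian.
\end{abstract}

\section{Introduction}

Let $f\in\QQ[X]=\QQ[X_1,\ldots,X_n]$ have a critical point at which the Hessian is singular. Guo and Ph\d{a}m \cite{GP} gave a symbolic algorithm that decides whether such a point, if isolated, is a local minimizer, a local maximizer or a saddle point. It uses the tangency variety to compute a \emph{faithful radius}, and reads the answer from the sphere of that radius. The method was extended to KKT points in \cite{GKJP} and to semi-algebraic functions in \cite{Pham}. For tests based on higher derivatives, see \cite{Cushing,GHT}. This three-way classification is coNP-hard for quartics \cite{MK} and takes polynomial time for cubics \cite{AZ}. Finer classification algorithms are available for special classes, such as simple singularities \cite{MS}.

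We place the critical point at the origin $\bfz$, and assume throughout that
\begin{center}
\emph{$f(\bfz)=0$ and $\bfz$ is an isolated real critical point of $f$.}
\end{center}
Two functions are \emph{equivalent}, or have the same \emph{topological type}, if they differ near $\bfz$ by a homeomorphic change of coordinates fixing $\bfz$. The local minimizers form a single type, and so do the local maximizers. Saddle points do not. For example, $\bfz$ is a saddle point of both
\[
X_1(X_1^2+X_2^2)\qquad\text{and}\qquad X_1^2-X_2^4 .
\]
The first function is equivalent to $X_1$, so topologically it has no critical point at all. In this situation we call $\bfz$ an \emph{inflection point}. For the second function, the set $\{f<0\}$ is disconnected near $\bfz$. In this situation we call $\bfz$ a \emph{mountain pass point} (cf.\ \cite{Hofer}). At a nondegenerate critical point the Hessian determines the whole topological type. A full replacement for the Hessian test should do the same, and this raises two questions.
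\begin{enumerate}
\item[(1)] Which topological types can be recognized by an algorithm?
\item[(2)] How hard is it to tell an inflection point from a true saddle point when the Hessian has only a few zero eigenvalues?
\end{enumerate}

We answer the first question for all $n\ge7$: \emph{a type can be recognized if and only if it is the minimum or the maximum} (Theorem \ref{th:main}). More precisely, in any computable classification that respects equivalence, every class containing a saddle point contains infinitely many types. The statement is false for $n\le5$.

For the second question, let $k$ bound the corank of $\nabla^2f(\bfz)$, and let $n$ be arbitrary. Theorems \ref{th:pspace} and \ref{th:six} give the following picture.
\begin{center}
\begin{tabular}{cl}
\hline
$k$ & deciding whether $\bfz$ is an inflection point\\
\hline
$0,1,2$ & in the counting hierarchy\\
$3,4$ & PSPACE-complete, even for cubics with only one real critical point\\
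$5$ & at least as hard as triviality of balanced group presentations\\
$\ge6$ & undecidable, even for quartics with positive semidefinite Hessian\\
\hline
\end{tabular}
\end{center}
Recognizing mountain pass points is PSPACE-complete for every $k\ge3$. We do not settle $n=6$ in the first question or $k=5$ in the second. Both cases are tied to long-standing decision problems in dimension four.

Several ideas come from earlier work. The conic description in Section \ref{sec:types} goes back to Milnor \cite{Milnor} and King \cite{King}. The source of undecidability is Novikov's theorem on spheres \cite{VKF}. It was extended by connected sums to all closed manifolds of dimension at least five \cite{CL}, and stated for algebraic hypersurfaces in \cite{Nab}. Singularities with prescribed links were constructed by Akbulut and King \cite{AK}. The new step in Theorem \ref{th:main} is to perform connected sums, polynomially and effectively, inside an \emph{arbitrary given} saddle point. Connectivity of semi-algebraic sets is known to be PSPACE-hard in unbounded dimension \cite{BC}, and Goldberg \cite{Goldberg} encoded quantified formulas by paths in exponentially large planar grids. Chebyshev polynomials were used to prove NP-hardness in one variable in \cite{Plaisted,PS}. Here they turn a planar maze into a critical point of corank three.

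Section \ref{sec:pre} collects the results that we quote. Section \ref{sec:types} relates topological types to small spheres by means of the tangency variety. Sections \ref{sec:rec} and \ref{sec:corank} treat questions (1) and (2), and Section \ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

We write $\Ba_r$ and $\Sp_r$ for the closed ball and the sphere of radius $r$ about $\bfz$, $S^m$ for the unit $m$-sphere, $\bfV(f)$ for the real zero set of $f$, and $\simeq$ for homotopy equivalence. A space is \emph{acyclic} if it has the integral homology of a point. A Nash function is an analytic semi-algebraic function. Input polynomials are lists of monomials, with coefficients in binary and exponents in unary.

We use the following facts freely; see \cite{BCR,BPR}.
\begin{itemize}
\item The curve selection lemma holds over every real closed field.
\item The critical values of a smooth semi-algebraic map form a semi-algebraic set of positive codimension. For a real-valued map they are finite in number.
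\item A positive semi-algebraic function of $r>0$ exceeds $r^a$ for some integer $a\ge1$ and all small $r$.
\item First-order sentences over $\RR$ are decidable, and semi-algebraic sets defined over $\QQ$ can be triangulated effectively.
\end{itemize}
In particular, let $Z$ be such a set and $G$ a finitely presented group. The statement ``$Z$ is acyclic and $\pi_1(Z)\cong G$'' is \emph{semi-decidable}: if it is true, a search through Tietze transformations confirms it.

A \emph{straight-line program} computes a polynomial by a sequence of operations $+,-,\times$. We call it \emph{pure} if it starts from the variables alone, without constants. Put $\varepsilon_N=2^{-2^N}$. This number is defined by $N$ successive squarings of $1/2$. The next lemma is standard.

\begin{lemma}\label{lem:small}
Let $\Phi(t)$ be an existential formula over $\RR$ with one free variable, whose polynomials have integer coefficients and are given by straight-line programs. One can compute in polynomial time an integer $N$, polynomially bounded in the length of $\Phi$, such that the truth value of $\Phi$ is constant on $(0,\varepsilon_N]$.
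\end{lemma}
\begin{proof}
Introduce a quantified variable for each operation, so that all polynomials become quadratic. Quantifier elimination \cite[Theorem 14.16]{BPR} expresses $\Phi$ by sign conditions on polynomials in $\ZZ[t]$ whose coefficients have at most exponentially many bits. Cauchy's bound on their nonzero roots gives the claim.
\end{proof}

\begin{theorem}[\cite{Canny,BC}]\label{th:canny}
For a compact semi-algebraic set given by a quantifier-free formula over $\ZZ$, the number of connected components and the Euler characteristic can be computed in polynomial space.
\end{theorem}

We also need some classical topology. By duality, the boundary of a compact acyclic manifold is a homology sphere. With van Kampen's theorem, it follows that the double of a compact contractible manifold of dimension at least two is a homotopy sphere.

\begin{theorem}\label{th:top}\hfill
\begin{enumerate}
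\item[(i)] \textup{\cite{Smale,KM,Freedman,MT}} A closed smooth manifold homotopy equivalent to $S^m$ is homeomorphic to $S^m$. If $m=5$, it is diffeomorphic to $S^5$. If $m\ge5$, the complement of a point in it is diffeomorphic to $\RR^m$.
\item[(ii)] \textup{\cite{Brown}} A bicollared topological $(m-1)$-sphere in $S^m$ bounds two topological balls.
\end{enumerate}
\end{theorem}

A group $G$ is \emph{superperfect} if $H_1(G;\ZZ)=H_2(G;\ZZ)=0$. Free products of superperfect groups are superperfect. The least number of generators of $G$ is denoted by $\rk G$. It is additive under free products, by Grushko's theorem.

\begin{theorem}[Kervaire \cite{Kervaire}]\label{th:ker}
Let $G$ be finitely presented and superperfect, and let $m\ge5$. There is a smooth homology $m$-sphere with fundamental group $G$ that bounds a compact contractible smooth manifold. Every smooth homology $4$-sphere bounds a compact contractible smooth manifold.
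\end{theorem}

\begin{theorem}[Novikov; see \cite{VKF,CL}]\label{th:nov}
No algorithm decides, from a finite presentation of a superperfect group, whether the group is trivial.
\end{theorem}

\section{Tangency variety and topological types}\label{sec:types}

In this section $f$ may be any Nash function with $f(\bfz)=0$ and an isolated critical point at $\bfz$. Its tangency variety is
\[
\Gamma(f)=\{x\mid \nabla f(x)=\lambda x\text{ for some }\lambda\in\RR\}.
\]
A \emph{cone function} is a continuous function $F$ on $\RR^n$ with $F(sx)=sF(x)$ for $s\ge0$.

\begin{lemma}\label{lem:cone}
For all small $R>0$, we have $\Gamma(f)\cap\bfV(f)\cap\Ba_R=\{\bfz\}$, and $f$ is equivalent to the cone function $s\theta\mapsto sf(R\theta)$, where $s\ge0$ and $\theta\in S^{n-1}$.
\end{lemma}
\begin{proof}
We first show that, for small $R$,
\begin{equation}\label{eq:tan}
f(x)\ne0\quad\text{and}\quad \langle\nabla f(x),x\rangle/f(x)>1\qquad\text{on }\Gamma(f)\cap\Ba_R\setminus\{\bfz\}.
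\end{equation}
Otherwise \eqref{eq:tan} fails along an analytic curve $\gamma(t)\in\Gamma(f)\setminus\{\bfz\}$ that tends to $\bfz$ as $t\to0^+$. Write $\nabla f(\gamma)=\lambda\gamma$. Since the critical point is isolated, $\lambda\neq0$. Thus $(f\circ\gamma)'=\lambda\langle\gamma,\gamma'\rangle\ne0$ and $f\circ\gamma\ne0$ for small $t>0$. Let $\alpha$ and $\beta\ge2\alpha$ be the orders of $\|\gamma\|$ and $f\circ\gamma$ in $t$. Then
\[
\frac{\langle\nabla f(\gamma),\gamma\rangle}{f(\gamma)}
=\frac{(f\circ\gamma)'}{f\circ\gamma}\cdot\frac{\|\gamma\|^2}{\langle\gamma,\gamma'\rangle}\longrightarrow\frac\beta\alpha\ge2,
\]
which is a contradiction.

On $\Ba_R\setminus\{\bfz\}$ there are a smooth vector field $v$ and a smooth function $\mu\ge1$ with
\[
\langle v,x\rangle=\|x\|^2,\qquad\langle v,\nabla f\rangle=\mu f .
\]
Near a point of $\Gamma(f)$ take $v=x$, using \eqref{eq:tan}. Near any other point, $x$ and $\nabla f$ are independent, and we solve for $v$ with $\mu=1$. A partition of unity combines these choices.

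Let $x(t,\theta)$ be the trajectory of $-v$ that starts at $R\theta$. It has norm $Re^{-t}$, and
\[
f(x(t,\theta))=s(t,\theta)f(R\theta),\qquad s(t,\theta)=\exp\Big(-\int_0^t\mu(x(\tau,\theta))\,d\tau\Big)\le e^{-t}.
\]
The map $x(t,\theta)\mapsto s(t,\theta)\theta$, $\bfz\mapsto\bfz$, is a continuous bijection $\Ba_R\to\Ba_1$, and hence the required homeomorphism.
\end{proof}

The condition $\Gamma(f)\cap\bfV(f)\cap\Ba_R=\{\bfz\}$ is part of the definition of a faithful radius in \cite{GP}. It says that $0$ is a regular value of $f|_{\Sp_r}$ for all $0<r\le R$. By the isotopy lemma, the following objects do not depend on such $r$, up to diffeomorphism.

\begin{define}
The \emph{signed link} of $f$ is the sphere $\Sp_r$ partitioned by the sign of $f$. We put $\cL(f)=\Sp_r\cap\{f=0\}$ and $\cN(f)=\Sp_r\cap\{f\le0\}$.
\end{define}

Thus $\cN(f)$ is a compact manifold with boundary $\cL(f)$. The origin is a local minimizer when $\cN(f)$ is empty, and a mountain pass point when $\cN(f)$ has at least two components.

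\begin{prop}\label{prop:link}\hfill
\begin{enumerate}
\item[(i)] Functions with homeomorphic signed links are equivalent.
\item[(ii)] If $f$ is equivalent to a cone function $F$, then $\cN(f)\simeq\{F<0\}$ and $\cL(f)\simeq\{F=0\}\setminus\{\bfz\}$. In particular, the homotopy types of $\cN(f)$ and $\cL(f)$ depend only on the topological type of $f$.
\item[(iii)] For $n\ge2$, $\bfz$ is an inflection point if and only if $\cL(f)$ is homeomorphic to $S^{n-2}$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) By Lemma \ref{lem:cone}, it suffices to compare cone functions whose restrictions $\phi,\phi'$ to $S^{n-1}$ are smooth and have $0$ as a regular value. For small $\eta$, the sphere is the union of a copy of $\{\phi\le0\}$, a band $\{\phi=0\}\times[-\eta,\eta]$ on which $\phi$ is the second coordinate, and a copy of $\{\phi\ge0\}$. The same holds for $\phi'$. A homeomorphism of signed links therefore induces a homeomorphism $h$ of the sphere such that $\phi'\circ h$ equals $\phi$ on the band and has the sign of $\phi$ elsewhere. So $\phi=\kappa\cdot(\phi'\circ h)$ with $\kappa$ continuous and positive, and $s\theta\mapsto s\kappa(\theta)h(\theta)$ is an equivalence.

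(ii) Let $F'$ be the cone function of Lemma \ref{lem:cone}, and let $F=F'\circ h$ near $\bfz$. Put $U_r=h(\{F<0\}\cap\Ba_r)$ and $U'_r=\{F'<0\}\cap\Ba_r$. Choose small radii with $U_{r_1}\subset U'_{r_2}\subset U_{r_3}\subset U'_{r_4}$. The inclusions $U_{r_1}\subset U_{r_3}$ and $U'_{r_2}\subset U'_{r_4}$ are homotopy equivalences, so the middle inclusion is one as well. The same argument applies to the punctured zero sets.

(iii) If $f$ is equivalent to $X_1$, apply (ii) and Theorem \ref{th:top}(i). Conversely, suppose that $\cL(f)$ is a sphere. Its two sides are balls by Theorem \ref{th:top}(ii). By coning, a homeomorphism from $\cL(f)$ to the equator extends to both sides. The proof of (i) then applies with $\phi'=X_1$.
\end{proof}

Suppose now that $\nabla^2f(\bfz)$ has corank $k\ge1$ and $q$ negative eigenvalues. Renumber the variables as $(y,z)\in\RR^k\times\RR^{n-k}$ so that $\nabla^2_{zz}f(\bfz)$ is invertible. Let $z=\zeta(y)$ solve $\nabla_zf=\bfz$ near $\bfz$, and call $g(y)=f(y,\zeta(y))$ the \emph{reduced function}. By the splitting lemma, a local diffeomorphism turns $f$ into $g(y)+\sum\pm z_i^2$, with $q$ minus signs. In particular, the critical point of $g$ is isolated exactly when that of $f$ is.

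\begin{prop}\label{prop:red}\hfill
\begin{enumerate}
\item[(i)] $\cN(f)$ has the homotopy type of the $q$-fold suspension of $\cN(g)$. Here the suspension of the empty set is $S^0$.
\item[(ii)] If $k=1$, then $\bfz$ is an inflection point of $f$ if and only if $g$ changes sign. If $2\le k\le4$, it is one if and only if $\cL(g)$ is homeomorphic to $S^{k-2}$.
\item[(iii)] If $3\le k<n$ and $q=0$, then $\bfz$ is an inflection point of $f$ if and only if $\cN(g)$ is contractible.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Replace $g$ by a cone function and each $z_i^2$ by $|z_i|$, and add one variable at a time. For a cone function $F(y)$, the set $\{F+|w|<0\}$ deformation retracts to $\{F<0\}$. The set $\{F-|w|<0\}$ is the union of the two open sets
\[
\{(y,w)\mid F(y)<0\ \text{ or }\ \pm w>F(y)\},
\]
which meet in $\{F<0\}\times\RR$. Each is contractible, since it has convex fibres over the whole $y$-space and the section $w=\pm(|F(y)|+1)$. Their union therefore has the homotopy type of the suspension of $\{F<0\}$. Now use Proposition \ref{prop:link}(ii).

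For (ii) and (iii), observe that an inflection point remains one when a function of new variables is added, because that function can be absorbed into $X_1$. Observe also that $\cN(f)$ is contractible at an inflection point.

(ii) If $\bfz$ is an inflection point of $f$, then $\cN(g)$ is acyclic by (i). For $k=1$, this means that $g$ changes sign. For $2\le k\le4$, its boundary is a homology sphere of dimension at most two, and hence a sphere. Conversely, these conditions make $\bfz$ an inflection point of $g$, by monotonicity or by Proposition \ref{prop:link}(iii).

(iii) Necessity follows from (i). Let $\cN(g)$ be contractible, and let $F$ be the cone function of Lemma \ref{lem:cone} for $g$. The set $\{F(y)+|w|=0\}\setminus\{\bfz\}$ deformation retracts to its part with $\|y\|=1$, which is the double of $\cN(g)$. So $\cL(g+w^2)$ is a homotopy sphere. By Theorem \ref{th:top}(i) and Proposition \ref{prop:link}(iii), $\bfz$ is an inflection point of $g+w^2$, and hence of $f$.
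\end{proof}

\section{Recognizable types}\label{sec:rec}

Fix $n\ge7$ and put $m=n-1$. We first encode a group in a modification of a hyperplane of $\RR^m$. We then insert this modification into the zero set of a given polynomial, inside thin horns that end at the origin.

\subsection{Plugs}

Let $\sigma(u)=(2u,\|u\|^2-1)/(\|u\|^2+1)$ be the inverse stereographic projection $\RR^m\to S^m$. Consider functions $\psi=\Psi\circ\sigma$, where $\Psi$ is a polynomial over $\QQ$ of degree at most $e$, with $e\ge1$. Then $(1+\|u\|^2)^e\psi$ is a polynomial of degree at most $2e$, and $\|\nabla\psi(u)\|=O(\|u\|^{-2})$ at infinity.

\begin{define}
Such a function $\psi$ is a \emph{plug} for a group $G$ if
\begin{enumerate}
\item[(a)] $|\psi(u)|\le1/4$ and $\|\nabla\psi(u)\|\le1/4$ whenever $\|u\|\ge1$;
\item[(b)] $0$ is a regular value of $u_1+\psi(u)$;
\item[(c)] the hypersurface $\{u_1+\psi(u)=0\}$ is acyclic and has fundamental group $G$.
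\end{enumerate}
\end{define}

\begin{lemma}\label{lem:plug}
A plug for a superperfect group $G$ can be computed from any finite presentation of $G$.
\end{lemma}
\begin{proof}
Conditions (a) and (b) are decidable and (c) is semi-decidable. We can test all candidates in parallel, so it suffices to show that a plug exists.

By Theorem \ref{th:ker}, there is a homology $(m-1)$-sphere $\Sigma$ with group $G$ that bounds a contractible manifold. The double of that manifold is a homotopy $m$-sphere, so $\Sigma$ embeds smoothly in $\RR^m$ by Theorem \ref{th:top}(i). Place a small copy of $\Sigma$ near the origin, off the hyperplane $\{u_1=0\}$, and join it to the hyperplane by a tube. The resulting hypersurface is diffeomorphic to $\Sigma$ minus a point. It is the regular zero set of $u_1+\psi'$ for a smooth function $\psi'$ supported in $\Ba_{1/2}$. Approximate $\psi'\circ\sigma^{-1}$ in the $C^1$ norm on $S^m$ by a polynomial $\Psi$ over $\QQ$. Then $\Psi\circ\sigma$ is uniformly $C^1$-close to $\psi'$ on $\RR^m$, and it is a plug.
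\end{proof}

Fix a smooth function $\chi:\RR^m\to[0,1]$ that equals $1$ on $\Ba_1$, vanishes outside $\Ba_2$, and has $\|\nabla\chi\|\le2$. For a plug $\psi$, put
\[
\psi_s=\big(\chi+s(1-\chi)\big)\psi,\qquad0\le s\le1 .
\]
For $\|u\|\ge1$ we have $\|\nabla\psi_s\|\le3/4$. Hence $0$ is a regular value of every $u_1+\psi_s$. Their zero sets are carried into one another by the flow of the bounded vector field $-\frac{\partial\psi_s/\partial s}{1+\partial\psi_s/\partial u_1}\frac{\partial}{\partial u_1}$, taken to be zero on $\Ba_1$. For $s=0$, the zero set is flat outside $\Ba_2$. Consequently
\begin{equation}\label{eq:Delta}
\Delta=\{u\in\Ba_3\mid u_1+\psi_0(u)=0\}
\end{equation}
is a compact acyclic manifold with fundamental group $G$. Near its boundary it coincides with the flat disc $\Ba_3\cap\{u_1=0\}$.

\subsection{Inserting a plug into a saddle point}

Let $f_0\in\QQ[X]$ have an isolated critical point at $\bfz$ which is a saddle point. We write $\nabla_S$ for the gradient along the sphere $\Sp_r$.

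\begin{lemma}\label{lem:horn}
There are $c=(c_1,\ldots,c_m)\in\QQ[X]^m$ with $c_1=f_0$, and an integer $a\ge1$, such that the following hold for all small $r$.
\begin{enumerate}
\item[(i)] The map $c$ has a zero on $\Sp_r$.
\item[(ii)] The map $c|_{\Sp_r}$ is a local diffeomorphism wherever $\|c\|\le r^a$.
\item[(iii)] On $\Sp_r$, the inequality $|f_0|\le r^a$ implies $\|\nabla_Sf_0\|\ge r^a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\bfz$ is a saddle point, $\cL(f_0)$ is not empty. Curve selection over the real algebraic numbers gives an arc $\gamma\subset\bfV(f_0)\setminus\{\bfz\}$ that ends at $\bfz$ and lies on an algebraic curve defined over $\QQ$. The vanishing ideal of this curve in $\QQ[X]$ has Jacobian rank $n-1$ at all but finitely many points of the curve. After shortening $\gamma$, we can therefore choose $b=(b_2,\ldots,b_m)$ in this ideal so that $df_0,db_2,\ldots,db_m$ are independent along $\gamma$.

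The arc is transverse to small spheres. So the restriction of $b$ to $\bfV(f_0)\cap\Sp_r$ is a local diffeomorphism at $\gamma\cap\Sp_r$, and its image contains a ball about $\bfz\in\RR^{m-1}$. By semi-algebraicity, we may take this ball to have radius $r^{2\beta}$ for a fixed integer $\beta\ge1$.

Choose a regular value $\alpha\in\QQ^{m-1}$, with $\|\alpha\|<1$, of the map $b/\|x\|^{2\beta}$ on the manifold $\bfV(f_0)\setminus\{\bfz\}$ near $\bfz$. Put $c_i=b_i-\alpha_i\|X\|^{2\beta}$ for $i\ge2$. Near the origin, $\{c=\bfz\}\setminus\{\bfz\}$ is a smooth curve, cut out transversally, that meets every small sphere. It meets these spheres transversally, because $\|x\|^2$ has finitely many critical values on it. This proves (i), and shows that $\|c\|$ is positive on the compact set of critical points of $c|_{\Sp_r}$. Also, $\max(|f_0|,\|\nabla_Sf_0\|)$ is positive on $\Sp_r$ by Lemma \ref{lem:cone}. The two corresponding minima are positive semi-algebraic functions of $r$, so they exceed some $r^a$. This gives (ii) and (iii).
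\end{proof}

Put $\delta=\|X\|^{2a}$. For a plug $\psi$, define
\begin{equation}\label{eq:fpsi}
f_\psi=(\delta^2+\|c\|^2)^e\,\big(f_0+\delta\,\psi(c/\delta)\big).
\end{equation}
This is a polynomial over $\QQ$ that vanishes to order at least two at $\bfz$. For a closed manifold $L$, let $\rk L$ be the sum of $\rk\pi_1$ over its components.

\begin{prop}\label{prop:insert}
Let $\psi$ be a plug for $G$. Then $\bfz$ is an isolated critical point of $f_\psi$, and $\rk\cL(f_\psi)\ge\rk G$. If $G$ is trivial, then $f_\psi$ is equivalent to $f_0$.
\end{prop}
\begin{proof}
On a small sphere $\Sp_r$, where $\delta=r^{2a}$ is constant, put $u=c/\delta$ and
\[
F_s=f_0+\delta\psi_s(u)=\delta\big(u_1+\psi_s(u)\big),\qquad 0\le s\le1.
\]
We claim that $0$ is a regular value of every $F_s$. Let $F_s(x)=0$. If $\|c(x)\|\le r^a$, then $u$ is a local diffeomorphism at $x$, and $x$ is regular because $0$ is a regular value of $u_1+\psi_s$. Otherwise $\|u(x)\|>r^{-a}$. Then $|f_0(x)|\le\delta/4\le r^a$, so $\|\nabla_Sf_0(x)\|\ge r^a$. On the other hand,
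\[
\nabla_S\big(\delta\psi_s(u)\big)=\sum_i\frac{\partial\psi_s}{\partial u_i}(u)\,\nabla_Sc_i=O(\|u\|^{-2})=O(r^{2a}),
\]
uniformly in $s$ and $x$. This proves the claim for small $r$.

Away from $\bfz$, the polynomial $f_\psi$ is a positive multiple of $F_1$. So it has no critical point with value $0$ in a punctured neighborhood of $\bfz$. As it has finitely many critical values, the critical point $\bfz$ is isolated. By the claim, the signed link of $f_\psi$ is diffeomorphic to $\Sp_r$ partitioned by the sign of $F_0$.

By Lemma \ref{lem:horn}(i) and (ii), $u$ is a finite covering map, with at least one sheet, over the open ball of radius $r^{-a}>3$. Hence $u^{-1}(\Ba_3)$ consists of $\nu\ge1$ disjoint balls, each mapped diffeomorphically onto $\Ba_3$. Outside these balls $F_0=f_0$. In each ball, passing from $f_0$ to $F_0$ replaces the flat disc by the manifold $\Delta$ of \eqref{eq:Delta}. The theorems of van Kampen and Grushko give
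\[
\rk\cL(f_\psi)=\rk\cL(f_0)+\nu\rk G .
\]

Suppose that $G$ is trivial. Then $\Delta$ is contractible and its boundary is a standard sphere. Capping it with a disc and applying Theorem \ref{th:top} shows that $\Delta$ is a topological ball. By Theorem \ref{th:top}(ii), so are the two pieces into which it cuts $\Ba_3$. By coning, the identity of $\partial\Ba_3$ extends first to a homeomorphism from $\Delta$ to the flat disc, and then to the two pieces. Thus the signed links of $f_\psi$ and $f_0$ are homeomorphic, and Proposition \ref{prop:link}(i) applies.
\end{proof}

The data $c$ and $a$ depend only on $f_0$, so they can be built into the following reduction.

\begin{framed}
\begin{algorithm}\label{al:ins}
{\sf Insert}$(G)$\\
Input: A finite presentation of a superperfect group $G$.\\
Output: A polynomial $f\in\QQ[X]$ with finitely many complex critical points, such that $\rk\cL(f)\ge\rk G$, and such that $f$ is equivalent to $f_0$ if $G$ is trivial.
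\begin{enumerate}
\item Compute a plug $\psi$ for $G$, and form $f_\psi$ by \eqref{eq:fpsi}.
\item Find $E>\deg f_\psi$ such that, for all small $r$ and all $s\in[0,1]$, zero is a regular value of $f_\psi+s\sum_iX_i^E$ on $\Sp_r$.
\item Return $f=f_\psi+\sum_iX_i^E$.
\end{enumerate}
\end{algorithm}
\end{framed}

The condition in Step 2 is a first-order sentence for each $E$. It holds for all large $E$, since $\max(|f_\psi|,\|\nabla_Sf_\psi\|)$ is bounded below on $\Sp_r$ by a power of $r$. It implies that $f$ and $f_\psi$ have diffeomorphic signed links. The leading forms $EX_i^{E-1}$ of the partial derivatives of $f$ have no common projective zero, so $f$ has finitely many complex critical points. Thus the algorithm terminates and meets its specification.

\begin{theorem}\label{th:main}
Let $n\ge7$, and let $\mathcal T$ be a finite set of topological types of isolated critical points of polynomials in $\QQ[X_1,\ldots,X_n]$. There is an algorithm that decides whether the type of a given $f$ lies in $\mathcal T$ if and only if $\mathcal T$ contains no saddle point. The same holds when the input is restricted to polynomials with finitely many complex critical points.
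\end{theorem}
\begin{proof}
By Proposition \ref{prop:link}(i), the local minimizers form one type and the local maximizers another. Both are recognized by the algorithm of \cite{GP}, or by quantifier elimination.

Suppose that $\mathcal T$ contains the type of a saddle point of $f_0$. By Proposition \ref{prop:link}(ii), $\rk\cL$ is an invariant of the type. Choose an integer $B$ larger than all its values on $\mathcal T$. Given a superperfect group $G$, apply Algorithm \ref{al:ins} to the free product of $B$ copies of $G$, and let $f$ be the output. If $G$ is trivial, then $f$ has the type of $f_0$. Otherwise $\rk\cL(f)\ge B$, and the type of $f$ is not in $\mathcal T$. By Theorem \ref{th:nov}, membership in $\mathcal T$ is undecidable.
\end{proof}

\begin{remark}\label{rem:sharp}
The saddle point of $X_1\|X\|^2$ is an inflection point. By Proposition \ref{prop:link}(iii), recognizing this type amounts to deciding whether $\cL(f)$ is a sphere. This is possible for $n\le5$, because spheres of dimension at most three can be recognized \cite{Thompson}. So Theorem \ref{th:main} fails for $n\le5$. For $n=6$, it would imply that the topological $4$-sphere cannot be recognized.
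\end{remark}

\section{Inflection points and the corank of the Hessian}\label{sec:corank}

We now let the number of variables grow, and bound the corank instead.

\subsection{From forms to cubics and quartics}

Call a form $P\in\ZZ[Y_1,\ldots,Y_k]$ of positive degree \emph{nonsingular} if $\nabla P$ has no zero in $\RR^k\setminus\{\bfz\}$. By Euler's identity, this means that $0$ is a regular value of $P|_{S^{k-1}}$. We write $\cN(P)=S^{k-1}\cap\{P\le0\}$.

\begin{lemma}\label{lem:real}
Let a nonsingular form $P$ be given by a pure straight-line program, together with its degree $D$ in binary. One can construct in polynomial time
\begin{enumerate}
\item[(i)] a quartic with an isolated critical point at $\bfz$, where the Hessian is nonzero, positive semidefinite and of corank $k$;
\item[(ii)] a cubic whose only real critical point is $\bfz$, where the Hessian has corank $k$.
\end{enumerate}
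In both cases, in suitable coordinates, the reduced function $g$ has $\cN(g)$ diffeomorphic to $\cN(P)$.
\end{lemma}
\begin{proof}
Extend the program by repeated squaring so that it also computes $\|y\|^{2D}$. Introduce a variable $x_i$ for its $i$-th step. Let $E_i$ be the sum, difference or product of two earlier variables that this step prescribes, and put $z_i=x_i-E_i$. The map $(y,x)\mapsto(y,z)$ is a triangular polynomial automorphism. It fixes the origin because the program is pure. Let $p(y,z)$ and $w(y,z)$ be the variables $x_i$ that hold the two results, written in the new coordinates. Thus $p(y,\bfz)=P(y)$ and $w(y,\bfz)=\|y\|^{2D}$.

(i) Put $f=\|z\|^2+pw^2$. It has degree four in $(y,x)$, and its quadratic part in $(y,z)$ is $\|z\|^2$. We have $\nabla_zf(y,\bfz)=O(\|y\|^{3D})$. Therefore $\zeta(y)=O(\|y\|^{3D})$ and
\[
g(y)=\|y\|^{4D}P(y)+O(\|y\|^{6D}).
\]
The initial form of the analytic function $g$ is nonsingular, so the critical point is isolated. Moreover, $r^{-5D}g(r\theta)$ tends to $P(\theta)$ in the $C^1$ norm on $S^{k-1}$ as $r\to0$. Hence $\cN(g)$ is diffeomorphic to $\cN(P)$.

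(ii) With new variables $\lambda_i$, put $f=\sum_i\lambda_iz_i+pw$. It has degree three in $(y,x,\lambda)$. Write $pw=\|y\|^{2D}P(y)+\sum_iz_ih_i(y,z)$, where the polynomials $h_i$ vanish at the origin. The substitution $\lambda_i'=\lambda_i+h_i$ is a polynomial automorphism that turns $f$ into $\sum_i\lambda'_iz_i+\|y\|^{2D}P(y)$. All assertions follow.
\end{proof}

\subsection{Corank at most four}

We reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula
\[
\Phi=Q_1i_1\cdots Q_\ell i_\ell\ \varphi(i_1,\ldots,i_\ell).
\]
Put $\Lambda=2^\ell$, and identify an assignment with the integer $0\le i<\Lambda$ that has binary digits $i_1\cdots i_\ell$. For a truth value $\beta$, let $j$ be the largest index such that $i_j=0$ and
\[
Q_j=\forall\ \text{ if $\beta$ is true},\qquad Q_j=\exists\ \text{ if $\beta$ is false}.
\]
Let $\tau_\beta(i)$ be the integer with digits $i_1\cdots i_{j-1}10\cdots0$. If there is no such $j$, let $\tau_\beta(i)=\Lambda$.

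These maps describe the depth-first evaluation of $\Phi$ that skips a second branch whenever the first one settles the quantifier. The evaluation starts at $i=0$. After finding $\varphi(i)=\beta$, it moves to $\tau_\beta(i)$, or stops with the answer $\beta$ if $\tau_\beta(i)=\Lambda$. The jumps are nested:
\begin{equation}\label{eq:nest}
i\le i'<\tau_\beta(i)\quad\Longrightarrow\quad\tau_\beta(i')\le\tau_\beta(i).
\end{equation}
Indeed, if $j$ exists, then $i'$ has the same first $j$ digits as $i$.

Let $\mathcal G$ be the square grid graph with vertices $(a,b)$, where $0\le a\le\Lambda+1$ and $-1\le b\le\Lambda$, together with a root vertex. The root is joined to the top row by upward edges and to the last column by rightward edges. At each grid vertex we select one outgoing edge, as follows.
\begin{itemize}
\item Let $0\le a,b<\Lambda$. If $a=b$, go up when $\varphi(a)$ is true, and right otherwise. If $a<b$, go up when $b<\tau_{\rm true}(a)$, and right otherwise. If $a>b$, go right when $a<\tau_{\rm false}(b)$, and up otherwise.
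\item From $(\Lambda,b)$ with $0\le b<\Lambda$, go down. From $(a,-1)$ with $1\le a\le\Lambda$, go left.
\item From every other grid vertex, go up.
\end{itemize}
Let $\mathcal H$ be the undirected spanning subgraph formed by the selected edges. Membership of an edge in $\mathcal H$ can be decided in time polynomial in the length of $\Phi$.

\begin{lemma}\label{lem:maze}
If $\Phi$ is true, then $\mathcal H$ is a spanning tree. If $\Phi$ is false, then $\mathcal H$ is disconnected.
\end{lemma}
\begin{proof}
Follow the selected edges from $(i,i)$. Suppose that $\varphi(i)$ is true, and put $t=\tau_{\rm true}(i)$. The walk goes up to $(i,t)$. If $t=\Lambda$, it continues to the root. Otherwise it goes right to $(t,t)$, by \eqref{eq:nest}. Symmetrically, if $\varphi(i)$ is false and $t=\tau_{\rm false}(i)$, the walk reaches $(\Lambda,i)$ when $t=\Lambda$, and $(t,t)$ otherwise. From $(\Lambda,i)$ it returns to $(0,0)$ along the bottom row. So the walk from $(0,0)$ reaches the root if and only if $\Phi$ is true.

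Every walk reaches the root or $(0,0)$. If $\Phi$ is true, then $\mathcal H$ is connected and has fewer edges than vertices, so it is a tree. If $\Phi$ is false, the vertices whose walk misses the root form a nonempty set, and no edge of $\mathcal H$ leaves this set.
\end{proof}

\begin{example}
Let $\Phi=\forall i_1\,\varphi(i_1)$, so that $\Lambda=2$. If $\Phi$ is true, the walk passes through $(0,0)$, $(0,1)$, $(1,1)$, $(1,2)$ and reaches the root. If $\varphi(0)$ is false, it runs around the cycle $(0,0)$, $(1,0)$, $(2,0)$, $(2,-1)$, $(1,-1)$, $(0,-1)$.
\end{example}

\begin{prop}\label{prop:curve}
From $\Phi$ one can compute in polynomial time a pure straight-line program for a nonsingular ternary form $P$, and the degree of $P$, such that $\cN(P)$ is a disc if $\Phi$ is true and is disconnected if $\Phi$ is false.
\end{prop}
\begin{proof}
\emph{Step 1: a nodal curve whose nodes are the edges of $\mathcal G$.} Let $W=\Lambda+2$ and $M=2W+1$. Let $T_j$ denote the Chebyshev polynomials, and put $A=-T_M$ and $\xi_j=-\cos(\pi j/M)$. Then $\xi_0<\cdots<\xi_M$ and $A(\xi_j)=(-1)^j$. The critical points of $A$ are $\xi_1,\ldots,\xi_{M-1}$, and they are nondegenerate. The function $A$ decreases on both unbounded intervals that they determine. Put
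\[
F(u_1,u_2)=A(u_1)+A(u_2).
\]
The singular points of $\{F=0\}$ are the ordinary nodes $(\xi_i,\xi_j)$ with $0<i,j<M$ and $i+j$ odd.

The lines $u_1=\xi_{2a}$ and $u_2=\xi_{2b}$ divide the square $[\xi_0,\xi_{M-1}]^2$ into $W^2$ rectangles. On their sides $F\ge0$. Each rectangle contains exactly one component of $\{F<0\}$, because $A$ first decreases and then increases on $[\xi_{2a},\xi_{2a+2}]$. Any other point with $F<0$ has a coordinate larger than $\xi_{M-1}$. By increasing that coordinate and then the other one, we see that all these points lie in one unbounded component. Thus the components of $\{F<0\}$ are the vertices of $\mathcal G$, the unbounded one being the root, and the nodes are the edges of $\mathcal G$. Since $F$ is odd, $\{F>0\}$ also has $W^2$ bounded components and one unbounded component. They are the faces of this plane graph, that is, the vertices of its dual.

\emph{Step 2: a polynomial $J$ that is negative at the nodes in $\mathcal H$ and positive at the other nodes.} Write $\xi_j=\cos\theta$, with $0<\theta<\pi$. Since $M$ is odd,
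\[
|T_{2^l}(\xi_j)|=|\cos 2^l\theta|\ge\sin\frac{\pi}{2M}\ge\frac1M\qquad(l\ge0).
\]
The signs of these values for $0\le l<l_0=\lceil\log_2M\rceil$ form the Gray code of $\lfloor2^{l_0}\theta/\pi\rfloor$, from which $j$ can be computed in polynomial time. Hence we can construct a Boolean circuit, with a polynomial number $s$ of {\sc and} and {\sc not} gates, that reads these signs for both coordinates of a node and decides whether the node lies in $\mathcal H$.

The odd polynomial $\omega(t)=(3t-t^3)/2$ maps $[0,1]$ to itself. It satisfies $\omega(t)\ge11t/8$ on $[0,1/2]$ and $1-\omega(t)\le3(1-t)/4$ on $[1/2,1]$. So $O(\log M+s)$ iterations of $\omega$, followed by $t\mapsto(1+t)/2$, turn each $T_{2^l}(\xi_j)$ into a number in $[0,1]$ within $2^{-s-2}$ of the corresponding bit. Replace the gates by $tt'$ and $1-t$. Each gate at most doubles the error, so the output $o$ has error at most $1/4$. Take $J=1-2o$.

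\emph{Step 3: homogenization.} The form $\widehat F=Y_3^MF(Y_1/Y_3,Y_2/Y_3)$ has a pure program of polynomial length. It is obtained by homogenizing the recurrences $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$. For $J$, write $u_i$, $1$ and $1/2$ as $Y_i/Y_3$, $Y_3/Y_3$ and $Y_3/(Y_3+Y_3)$, and compute with unreduced fractions. This gives $J=J_1/J_2$, where $J_1$ and $J_2$ are forms of the same known degree, computed by a pure program, and $J_2\neq0$ for $Y_3\ne0$. The form $\widehat J=Y_3J_1J_2$ has odd degree, and it has the sign of $J$ where $Y_3>0$.

\emph{Step 4: smoothing the nodes.} Consider the odd function $\phi_t=\widehat F+t\widehat J$ on $S^2$. On the equator, $\widehat F$ is a nonzero multiple of $Y_1^M+Y_2^M$, so it has exactly two zeros there, both simple. Hence the only critical points of $\phi_0$ on its zero set are the nodes and their antipodes. The components of $\{\phi_0<0\}$ are of three kinds:
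\begin{itemize}
\item the bounded components of $\{F<0\}$, in the upper hemisphere;
\item the antipodes of the bounded components of $\{F>0\}$;
\item one further component, in which the unbounded component of $\{F<0\}$ and the antipode of the unbounded component of $\{F>0\}$ are joined across the equator.
\end{itemize}
By the Morse lemma, $0$ is a regular value of $\phi_t$ for small $t>0$, and the two negative sectors at a node become joined exactly when $\widehat J<0$ there. Let $\mathcal H^*$ be the spanning subgraph of the dual graph formed by the duals of the edges not in $\mathcal H$. The components of $\{\phi_t\le0\}$ then correspond to those of the graph obtained by joining $\mathcal H$ and $\mathcal H^*$ at one vertex.

If $\Phi$ is false, this graph is disconnected by Lemma \ref{lem:maze}. If $\Phi$ is true, then $\mathcal H$ is a spanning tree, and so is $\mathcal H^*$ by planar duality. In that case $\{\phi_t\le0\}$ is connected, and so is its antipode $\{\phi_t\ge0\}$. Since $h$ disjoint circles cut $S^2$ into $h+1$ regions, the zero set is one circle and $\{\phi_t\le0\}$ is a disc.

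Finally, ``$0$ is a critical value of $\phi_t$'' is an existential condition on $t$, of polynomial length. By Lemma \ref{lem:small}, it fails on all of $(0,\varepsilon_N]$. By isotopy, the description above holds for $t=\varepsilon_N$. Put
\[
P=(2\|Y\|^2)^{2^N}\|Y\|^{2e_1}\widehat F+\|Y\|^{2e_2}\widehat J,
\]
where $e_1,e_2\ge0$ make the two odd degrees equal. Repeated squaring gives a pure program for $P$, and $P=\phi_{\varepsilon_N}/\varepsilon_N$ on $S^2$.
\end{proof}

\begin{theorem}\label{th:pspace}
Consider polynomials with an isolated critical point at $\bfz$ whose Hessian has corank at most $k$.
\begin{enumerate}
\item[(i)] For $k\le2$, inflection points and mountain pass points can be recognized in the counting hierarchy.
\item[(ii)] For $k=3$ and $k=4$, recognizing inflection points is PSPACE-complete. Hardness holds for cubics with only one real critical point, and also for quartics with positive semidefinite Hessian.
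\item[(iii)] For every $k\ge3$, and also with no bound on the corank, recognizing mountain pass points is PSPACE-complete. Hardness holds for quartics with positive semidefinite Hessian.
\end{enumerate}
\end{theorem}
\begin{proof}
For hardness, apply Lemma \ref{lem:real} to the form of Proposition \ref{prop:curve}. By Proposition \ref{prop:red}(ii), the cubic and the quartic have an inflection point exactly when $\Phi$ is true. By Proposition \ref{prop:red}(i), the quartic has a mountain pass point exactly when $\Phi$ is false.

We turn to the upper bounds. By Lemmas \ref{lem:cone} and \ref{lem:small}, we can compute $N$ with $\Gamma(f)\cap\bfV(f)\cap\Ba_{\varepsilon_N}=\{\bfz\}$. Adjoin the equations that define $\varepsilon_N$ by repeated squaring. Theorem \ref{th:canny} then counts the components of $\cN(f)$ in polynomial space. This proves (iii).

From now on let $k$ denote the actual corank. Linear algebra gives $k$, $q$ and the splitting $(y,z)$. If $k=0$, the number $q$ answers both questions. Otherwise put $\mathcal Y=\{\nabla_zf=\bfz\}$ and $Z=\mathcal Y\cap\bfV(f)$. Near $\bfz$, the set $\mathcal Y$ is the graph of $\zeta$, and $Z$ is its part over $\bfV(g)$. So, for small $r$, the gradients of $\|x\|^2$, $f$ and the $\partial f/\partial z_i$ are independent at every point of $Z\cap\Sp_r$. The failure of this property is an existential condition on $r$. Hence the property holds for all $r\le\varepsilon_N$, with $N$ as in Lemma \ref{lem:small}. The norm is then a trivial fibration on $Z\cap\Ba_{\varepsilon_N}\setminus\{\bfz\}$, and the argument of Proposition \ref{prop:link}(ii) gives $Z\cap\Sp_{\varepsilon_N}\simeq\cL(g)$. Whether a closed manifold of given dimension at most two is a sphere is determined by its number of components and its Euler characteristic. Theorem \ref{th:canny} and Proposition \ref{prop:red}(ii) now handle inflection points for $2\le k\le4$.

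Let $k\in\{1,2\}$. By Proposition \ref{prop:red}(i), $\bfz$ is a mountain pass point exactly when either $q=1$ and $\cN(g)$ is empty, or $q=0$ and $\cN(g)$ has at least two components. For $k=1$, the latter means that $f<0$ at two points of $\mathcal Y\cap\Sp_r$. For $k=2$, it means that $f=0$ at three or more such points. The criteria of Proposition \ref{prop:red}(ii) have the same form. So both questions are Boolean combinations of the statements ``for all small $r$, the set $\mathcal Y\cap\Sp_r$ contains $j$ distinct points at which $f$ has a prescribed sign'', with $j\le3$. By Lemma \ref{lem:small}, each statement reduces to an existential sentence over $\RR$. Such sentences can be decided in the counting hierarchy \cite{Meiburg,OpenAI}, which is contained in PSPACE. This proves (i) and completes (ii).
\end{proof}

Thus three is the least corank at which either problem is PSPACE-hard, unless PSPACE equals the counting hierarchy.

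\subsection{Corank at least five}

A group presentation is \emph{balanced} if it has as many relations as generators. Lickorish \cite{Lickorish} proved that every perfect group with a finite balanced presentation is the fundamental group of the complement of a compact contractible $4$-manifold in $S^4$. We need a version in one dimension higher, which we derive from Kervaire's theorem.

\begin{lemma}\label{lem:five}
Let $G$ be finitely presented and superperfect. Then $S^5$ is the union of two compact smooth manifolds $\Omega$ and $C$ along their common boundary, where $C$ is contractible, $\Omega$ is acyclic and $\pi_1(\Omega)\cong G$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be a smooth homology $5$-sphere with fundamental group $G$. Since $G$ is perfect, each of its generators $a_i$ equals a product $w_i$ of commutators of words in the generators. The $2$-complex $K$ of the presentation $\langle a_i\mid a_i^{-1}w_i\rangle$ is acyclic, and there is a map $K\to\Sigma$ that is onto on fundamental groups. By general position we may take it to be an embedding. Let $U$ be a smooth regular neighborhood of $K$, and let $\Omega$ be the closure of $\Sigma\setminus U$.

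By Alexander duality, $\Omega$ is acyclic. Since $K$ has codimension three, the inclusions $\Omega\subset\Sigma$ and $\partial U\subset U$ induce isomorphisms of fundamental groups. So $\pi_1(\Omega)\cong G$, and $\pi_1(\partial U)\to\pi_1(\Omega)$ is onto. The homology $4$-sphere $\partial U$ bounds a contractible manifold $C$, by Theorem \ref{th:ker}. By the theorems of van Kampen and Mayer--Vietoris, $\Omega\cup C$ is a simply connected homology $5$-sphere. It is diffeomorphic to $S^5$ by Theorem \ref{th:top}(i).
\end{proof}

\begin{theorem}\label{th:six}
Consider quartics with an isolated critical point at $\bfz$, where the Hessian is positive semidefinite of corank at most $k$. For $k\ge6$, no algorithm decides whether $\bfz$ is an inflection point. For $k=5$, such an algorithm would decide whether a finite balanced presentation defines the trivial group.
\end{theorem}
\begin{proof}
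It suffices to treat $k=5$ and $k=6$. For $k=6$, let $G$ be given by a finite presentation of a superperfect group. For $k=5$, let $G$ be given by a balanced presentation. In this case we may assume that $G$ is perfect, since perfectness is decidable and holds for the trivial group. By Lemma \ref{lem:five} or by \cite{Lickorish}, we have $S^{k-1}=\Omega\cup C$, where $C$ is contractible and $\Omega$ is acyclic with fundamental group $G$.

Move $\Omega$ into a small ball in the open upper hemisphere, and join it to the equator by a thin solid tube. Let $\Omega'$ be the union of $\Omega$ and the tube. Add $\Omega'$ to the lower hemisphere, remove its antipode $-\Omega'$, and smooth the corners symmetrically. The closure $V$ of the result is a boundary connected sum of $\Omega$ and a copy of $C$. So $V$ is acyclic and $\pi_1(V)\cong G$. The antipodal map exchanges $V$ with the closure of its complement.

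Choose a smooth function $\phi$ with regular value $0$ and $V=\{\phi\le0\}$. The odd function $\phi(\theta)-\phi(-\theta)$ has the same properties. Approximate it in the $C^1$ norm by an odd polynomial over $\QQ$, make this polynomial homogeneous with powers of $\|Y\|^2$, and clear denominators. We obtain a nonsingular form $P$ such that $\cN(P)$ is acyclic with fundamental group $G$.

These properties of $P$ are semi-decidable, so a search finds such a form from the presentation of $G$. Every integer form of positive degree has a pure program, since integer multiples are repeated sums. Let $f$ be the quartic of Lemma \ref{lem:real}(i). By Proposition \ref{prop:red}(iii), $\bfz$ is an inflection point of $f$ if and only if $\cN(P)$ is contractible. As $\cN(P)$ is acyclic, this holds if and only if $G$ is trivial. This proves the assertion for $k=5$. For $k=6$, apply Theorem \ref{th:nov}.
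\end{proof}

\section{Conclusions}\label{sec:con}

The sphere of a faithful radius determines the whole topological type of an isolated critical point. In seven or more variables, however, the minimum and the maximum are the only types that an algorithm can recognize. When the number of variables is free, telling an inflection point from a true saddle point becomes PSPACE-complete at corank three and undecidable by corank six. The cases of six variables and of corank five remain open here. An undecidability proof for inflection points in six variables would settle the recognition problem for the topological $4$-sphere. An algorithm for corank five would settle the triviality problem for balanced presentations.

\end{document}
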